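# Minimax Rates for Wasserstein Distributionally Robust Regret Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributionally robust minimax regret optimization (WDRO-MRO) selects the predictor with the smallest worst-case regret over a Wasserstein ball. Its existing finite-sample guarantee for general classes contains the Wasserstein distance between the sample and the population, and so requires exponentially many samples in the total dimension $d$ of the modalities. We remove this term and determine what must replace it. For $L$-Lipschitz losses with worst-case Rademacher complexity at most $r\ge N^{-1/2}$, radius $\rho$, and any fixed order $p>1$, the excess worst-case regret is at most of order
$$r+\min\Big\{L\rho,\ \sqrt d\,r\log\Big(e+\frac{L\rho}{\sqrt d\,r}\Big)\Big\}.$$
The bound needs no convexity, moment or diameter condition. It holds for $p=1$ with a modified logarithm. For $L\rho\le1$ we prove a lower bound for every estimator, using a convex class and a linear loss. It matches the displayed rate up to a constant when $d\ge\log(e+\sqrt N)$, and up to $O(\sqrt{\log\log N})$ in every dimension.

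## 1 Introduction

Worst-case regret compares a predictor with the best predictor for each plausible test distribution (Agarwal & Zhang, 2022). For multimodal data, Anonymous (n.d.) takes these distributions to be a modality-weighted Wasserstein ball around the empirical law $\hat P_N$ and studies
$$\hat f\in\arg\min_{f\in\mathcal F}\ \sup_{Q\in B_\rho(\hat P_N)}\mathrm{Regret}_Q(f).$$
Theorem 3.2 of that paper bounds the excess worst-case regret of $\hat f$ around the population law $P_0$ by
$$L\,W_p(\hat P_N,P_0)+2\mathcal R_N(\mathcal F)+\sqrt{2\log(2/\delta)/N}.\tag{1}$$
If $P_0$ has a density on $\mathbb R^d$, the first term decays no faster than $N^{-1/d}$, however simple the class is. The sample size given there for accuracy $\eta$ (Lemma 3.4) accordingly includes the term $(L/\eta)^{\max\{2,d/p\}}$.

Bounds without $W_p$ are known for worst-case *risk*, in terms of sup-norm entropy and bounded transport costs (Lee & Raginsky, 2018; Birrell & Shen, 2026). For *regret*, they are known for bounded reweightings (Agarwal & Zhang, 2022) and for linear least squares (Nietert & Kuhn, 2026). We are not aware of an earlier minimax rate for Wasserstein regret over general classes. Appendix B discusses the literature and the origins of our techniques.

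We make three contributions:

- **Upper bound:** The term $W_p$ in (1) can be replaced by $\sqrt d$ times the worst-case Rademacher complexity times one logarithm (Theorem 3.1).
- **Sample complexity:** For classes of complexity $\sqrt{v/N}$, $\tilde O(vd/\eta^2)$ samples suffice (Corollary 3.1).
- **Optimality:** No estimator avoids the factor $\sqrt d$ or lowers the power of the logarithm (Theorem 3.2). This holds even on problems where worst-case risk can be minimized without data.

## 2 Problem Formulation and Preliminaries

Let $\mathcal Z$ be a closed subset of $\mathbb R^d=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_K}$, with labels counted among the coordinates. Fix $p\in[1,\infty)$, $\rho>0$ and any norm $\|\cdot\|$ on $\mathbb R^d$. The multimodal cost is the case $\|z\|^p=\sum_k\alpha_k\|z_k\|_p^p$ with $\alpha_k>0$. We observe $N$ i.i.d. points from an arbitrary law $P_0$ on $\mathcal Z$.

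**Definition 2.1 (Ambiguity Set).** Let $W_p(P,Q)^p$ be the infimum of $\mathbb E\|Z-Z'\|^p$ over couplings of $P$ and $Q$. Set $B_\rho(P)=\{Q:W_p(P,Q)\le\rho\}$.

**Definition 2.2 (Excess Worst-Case Regret).** Write $\ell_f(z)=\ell(z,f(z))$ and $\mathrm{Regret}_Q(f)=\mathbb E_Q\ell_f-\inf_{g\in\mathcal F}\mathbb E_Q\ell_g$. Define
$$\Phi_P(f)=\sup_{Q\in B_\rho(P)}\mathrm{Regret}_Q(f),\qquad \mathcal E_P(f)=\Phi_P(f)-\inf_{g\in\mathcal F}\Phi_P(g).$$
The WDRO-MRO estimator $\hat f$ minimizes $\Phi_{\hat P_N}$ over $\mathcal F$. For an approximate minimizer, add the optimization error to our upper bounds.

**Assumption 2.1 (Loss).** Every $\ell_f$, $f\in\mathcal F$, takes values in $[0,1]$ and is $L$-Lipschitz on $\mathcal Z$, where $L>0$.

**Assumption 2.2 (Complexity).** For some $r\in[N^{-1/2},1]$ and independent uniform signs $\sigma_i$,
$$\bar{\mathcal R}_N:=\sup_{z_1,\dots,z_N\in\mathcal Z}\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_{i=1}^N\sigma_i\ell_f(z_i)\le r .$$

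The proof of (1) also relies on Lipschitz continuity in the data. Remark 3.1 shows that the supremum over samples in Assumption 2.2 cannot be dropped.

**Proposition 2.1 (Strong Duality; Blanchet & Murthy, 2019).** For bounded continuous $\varphi$, let $\varphi^\lambda(z)=\sup_{z'\in\mathcal Z}\{\varphi(z')-\lambda\|z-z'\|^p\}$. For every law $P$,
$$D_P(\varphi):=\sup_{Q\in B_\rho(P)}\mathbb E_Q\varphi=\inf_{\lambda\ge0}\{\lambda\rho^p+\mathbb E_P\varphi^\lambda\}.$$

We apply this to each comparator separately, using $\Phi_P(f)=\sup_{g\in\mathcal F}D_P(\ell_f-\ell_g)$.

## 3 Theoretical Analysis

Section 3.1 gives the guarantee for $\hat f$, and Section 3.2 gives the lower bound. The proofs are in Appendices C and D. Throughout, $C,c>0$ denote universal constants, and
$$\varepsilon=\sqrt d\,r,\qquad\Lambda=\log\Big(e+\frac{L\rho}{\varepsilon}\Big),\qquad\Lambda_p=\min\Big\{\frac{p}{p-1}\Lambda,\ \log\Big(e+\frac{L\rho}{\varepsilon^2}\Big)\Big\}.$$
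For $p=1$, the first entry of the minimum is $+\infty$.

### 3.1 Finite-Sample Guarantees

**Theorem 3.1 (Excess Regret Without the Wasserstein Term).** *Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$,*
$$\mathcal E_{P_0}(\hat f)\le2\sup_{f\in\mathcal F}\big|\Phi_{\hat P_N}(f)-\Phi_{P_0}(f)\big|\le C\Big(r+\min\{L\rho,\ \varepsilon\Lambda_p\}+\sqrt{\tfrac{\log(2/\delta)}{N}}\Big).$$

*Proof sketch.* Duality reduces the problem to maxima over $e^{O(d\Lambda_p)}$ perturbations of each sample point. We locate good perturbations at $O(\Lambda_p)$ successive accuracies. An exponential-weights potential shows that the entropy of the perturbation set is paid once in total, rather than once per accuracy. ∎

The modality weights enter only through $L$. For very rich classes in low dimension, (1) can still be the smaller bound. Both bounds concern the same estimator.

**Corollary 3.1 (Sample Complexity).** *Suppose that Assumption 2.1 holds, $L\rho\le1$, and $\bar{\mathcal R}_N\le\sqrt{v/N}$ with $v\ge1$. For every $p\ge1$ and $\eta\in(0,1)$, we have $\mathcal E_{P_0}(\hat f)\le\eta$ with probability at least $1-\delta$ once*
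$$N\ge C\,\frac{vd\log^2(e/\eta)+\log(2/\delta)}{\eta^2}.$$

For a loss class of finite VC-subgraph dimension, one may take $v$ proportional to that dimension. The required sample size is then linear in $d$.

### 3.2 Minimax Optimality

The hard problems have $\mathcal Z=\mathbb R^d$, odd predictors, and loss $\ell(z,y)=\frac12-y$. This is the margin form of binary prediction, in which $z$ is a feature vector multiplied by its label. An estimator may be randomized and may return any continuous odd function into $[-\frac12,\frac12]$, whether or not it lies in $\mathcal F$.

**Theorem 3.2 (Lower Bound for All Estimators).** *Fix $d$, a norm, $p\ge1$, $N$, $r\in[N^{-1/2},1]$ and $L,\rho>0$ with $L\rho\le1$. Let $\kappa=1$ if $d\ge\Lambda$, and $\kappa=\sqrt{\log(e\Lambda)}$ otherwise. There is a compact convex class $\mathcal F$ satisfying Assumptions 2.1 and 2.2 for which every estimator $\tilde f$ has*
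$$\sup_{P_0}\mathbb E\,\mathcal E_{P_0}(\tilde f)\ge c\big(r+\min\{L\rho,\ \varepsilon\Lambda/\kappa\}\big).$$

Let $\mathfrak M$ be the supremum of $\inf_{\tilde f}\sup_{P_0}\mathbb E\,\mathcal E_{P_0}(\tilde f)$ over all problems satisfying the two assumptions, where the infimum is over $\mathcal F$-valued estimators.

**Corollary 3.2 (Minimax Rate).** *Let $p>1$, $L\rho\le1$ and $d\ge\log(e+\sqrt N)$. Up to constants depending only on $p$,*
$$\mathfrak M\asymp r+\min\Big\{L\rho,\ \sqrt d\,r\log\Big(e+\frac{L\rho}{\sqrt d\,r}\Big)\Big\}.$$
*If $L\rho\le\varepsilon$ or $L\rho\ge\sqrt\varepsilon$, this holds for all $p\ge1$ with universal constants. For smaller $d$, both statements hold with a loss of at most $O(\sqrt{\log\log(e^2N)})$ in the lower bound.*

**Remark 3.1 (Complexity under $P_0$ is not enough).** In the construction of Appendix D.1, the Rademacher complexity under $P_0$ is at most $N^{-1/2}$ for every $r$. With $r=1$, every estimator still incurs excess regret $cL\rho$.

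**Remark 3.2 (Regret is harder than risk).** The laws in that construction are symmetric, so $f=0$ minimizes worst-case risk for all of them. The difficulty comes entirely from the comparator.

**Remark 3.3 (On the $N^{-1/2}$ rate).** The argument for Lemma 3.3 in Anonymous (n.d.) bounds $\sup_f|\Phi_{\hat P_N}(f)-\Phi_{P_0}(f)|$ by $2\mathcal R_N+\sqrt{2\log(2/\delta)/N}$. Theorem 3.2 shows that this inequality is false in general, even after multiplication by a constant depending on $d$.

## 4 Application: Fusion Networks of Unbounded Width

Let $z=(x,y)$ with $\|x\|_2\le1$ and $y=\pm1$. Let $\mathcal F$ consist of the networks $\sum_ja_j(w_j^\top x)_+$ of any width with $\sum_j|a_j|\|w_j\|_2\le1$. Use the loss $\frac12\log(1+e^{-yf(x)})$, the order $p=2$, and the norm $\|z\|^2=\sum_k\alpha_k\|z_k\|_2^2$.

Two applications of the contraction inequality give $\bar{\mathcal R}_N\le N^{-1/2}$, and we may take $L=\alpha_{\min}^{-1/2}$. Theorem 3.1 yields
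$$\mathcal E_{P_0}(\hat f)\le C\sqrt{\frac dN}\,\log\Big(e+\rho\sqrt{\frac{N}{d\,\alpha_{\min}}}\Big)+C\sqrt{\frac{\log(2/\delta)}N}.$$

## 5 Conclusion and Future Work

The statistical cost of Wasserstein regret is a factor $\sqrt d$ and one logarithm, and WDRO-MRO attains the minimax rate in the regimes of Corollary 3.2. **Limitations.** A $\sqrt{\log\log N}$ gap remains in low dimension. For $p=1$, a logarithmic gap remains when $\varepsilon<L\rho<\sqrt\varepsilon$. The hard classes depend on $N$ and have supports of large diameter, so particular classes may admit faster rates. **Outlook.** Our results are statistical. Evaluating the objective can be NP-hard (Fiechtner & Blanchet, 2025), and we leave open when the optimal rate is efficiently attainable.

## A Notation

We write $P\varphi=\mathbb E_P\varphi$ and $[n]=\{1,\dots,n\}$, and $I$ denotes mutual information. We use symmetrization, contraction, and the inequalities of McDiarmid, Efron–Stein and Pinsker in their textbook forms. We also use the following two facts (Boucheron et al., 2013).

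- **Sudakov's inequality.** A set $S\subset\mathbb R^N$ has a Euclidean $t$-net of log-cardinality at most $Ct^{-2}(\mathbb E\sup_{x\in S}\langle G,x\rangle)^2$, where $G$ is standard Gaussian.
- **The entropy inequality.** $\mathbb E_\mu F\le\mathrm{KL}(\mu\|\pi)+\log\mathbb E_\pi e^F$.

Uniformly bounded equi-Lipschitz classes are separable under locally uniform convergence, so the suprema below are measurable.

## B Related Work

### B.1 Minimax Regret Optimization

Agarwal & Zhang (2022) assume that test laws have bounded density with respect to $P_0$, which Wasserstein balls violate. Cho & Yang (2024) and Fiechtner & Blanchet (2025) study the structure and computation of Wasserstein regret. Nietert & Kuhn (2026) give optimal regret rates and finite-sample bounds for least squares.

### B.2 Robust Generalization

Passing to dual envelopes follows Lee & Raginsky (2018), and discretizing the perturbations follows Mustafa et al. (2022). Maxima over finitely many perturbations are treated by Sabato & Tishby (2012) and Attias et al. (2022). A weaker form of Theorem 3.1 could be assembled from these ideas and the $\ell_\infty$ entropy bound of Rudelson & Vershynin (2006). As in Foster & Rakhlin (2019), that route costs at least the power $3/2$ of a logarithm.

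Yin et al. (2019) exhibit a factor $\sqrt d$ in adversarial Rademacher complexity, which by itself does not constrain all estimators. Schmidt et al. (2018) prove a dimension-dependent lower bound for robust classification in a Gaussian model. For distribution-free adversarial classification, Hanneke & Shaeiri (2026) show that robustness has no statistical cost. Theorem 3.2 shows that regret behaves differently.

### B.3 Proof Techniques

Lemma C.1 combines Maurey's sampling argument (Pisier, 1981) with conditioning on random observations (Montanari, 2008). Lemma C.2 uses chaining of mutual information (Asadi et al., 2018) and exponential weights mixed over learning rates (Koolen & van Erven, 2015). The lower bound uses hypothesis-specific perturbation points (Montasser et al., 2019), soft covering (Wyner, 1975), and the heavy–light decomposition (Sleator & Tarjan, 1983).

## C Proofs of Section 3.1 (Finite-Sample Guarantees)

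### C.1 Two Lemmas on Arrays

Let $\mathcal A\subset[0,B]^{N\times m}$ with $B\le2$. Suppose that for some $v\ge1$,
$$\mathbb E\sup_{a\in\mathcal A}\sum_{t=1}^n\sigma_tw_t\,a(i_t,j_t)\le\sqrt v\,\|w\|_2\tag{2}$$
for all $n\le N$, all $w\in\mathbb R^n$ and all entries $(i_t,j_t)$, with repetitions allowed. By approximation we may take $\mathcal A$ finite.

Let $b_1,\dots,b_N$ be nonzero measures on $[0,\infty)$ with all exponential moments finite. Define a law $\nu_a$ on triples $(i,j,w)$ as follows. The row $i$ is uniform, and given $i$, the law of $(j,w)$ is proportional to $e^{w\,a(i,j)}b_i(dw)$.

**Lemma C.1 (Posterior Resampling).** *Let $A$ be a random element of $\mathcal A$, and let $S^2=\mathbb E\int w^2d\nu_A$. Given $A$, draw $X_1,\dots,X_n$ i.i.d. from $\nu_A$, where $1\le n\le N$. Let $A'$ be a conditionally independent copy of $A$ given $X_{1:n}$. Then*
$$\mathbb E\,\mathrm{KL}(\nu_{A'}\|\nu_A)\le2S\sqrt{v/n},\qquad I(A;X_{1:n})\le4S\sqrt{vn}.$$

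*Proof.* Put $\psi_a(i,j,w)=w\,a(i,j)$. All $\nu_a$ have the same row marginal, so the normalizing constants cancel in
$$\mathrm{KL}(\nu_a\|\nu_{a'})+\mathrm{KL}(\nu_{a'}\|\nu_a)=(\nu_a-\nu_{a'})(\psi_a-\psi_{a'}).$$
Let $\hat\nu$ be the empirical law of $X_{1:n}$. Since $A$ and $A'$ are exchangeable given $X_{1:n}$, both divergences have expectation
$$\mathbb E(\nu_A-\hat\nu)(\psi_A-\psi_{A'})=\mathbb E(\hat\nu-\nu_A)\psi_{A'}\le\mathbb E\sup_a(\hat\nu-\nu_A)\psi_a\le2S\sqrt{v/n}.$$
The last step is symmetrization given $A$, followed by (2). With no observations, the expected divergence is $\mathbb E\,\nu_A(\psi_A-\psi_{A'})\le2S$.

By convexity of KL, $I(A;X_{t+1}\mid X_{1:t})$ is at most the expected divergence after $t$ observations. Summing over $0\le t<n$ gives the second claim. ∎

**Lemma C.2 (Row Maxima).** *Let $d,T\ge1$ and $\bar\varepsilon=\sqrt{vd/N}$. If $B\le2^T\bar\varepsilon$ and $\log m\le dT$, then*
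$$\mathbb E\sup_{a\in\mathcal A}\frac1N\sum_{i=1}^N\sigma_i\max_ja(i,j)\le C\bar\varepsilon T.$$

*Proof.* We may assume $B>2\bar\varepsilon$. Let $A=A(\sigma)$ attain the supremum, and put $H_i=\max_jA(i,j)$. For a random vector $Y$, write $\|Y\|_*^2=\frac1N\sum_i\mathbb EY_i^2$. For $J\in[m]^N$, write $A[J]=(A(i,J_i))_i$.

Let $\eta_k=2^{-k}B$, and let $T_0\le T$ be the last index with $\eta_{T_0}\ge\bar\varepsilon$. For $k\le T_0$ set
$$\tau_k=d/\eta_k^2,\qquad n_k=\lceil v/\eta_k^2\rceil\le\min\{N,\ 5v/\eta_k^2\}.$$

We reveal information about $A$ in rounds $k=0,\dots,T_0-1$. Let $\mathcal G_k$ be the information revealed before round $k$. We maintain $\mathcal G_k$-measurable $c_k\in\mathbb R^N$ and $J_k\in[m]^N$ such that
$$\|c_k-A[J_k]\|_*\le2\eta_k.\tag{3}$$
Start with $c_0=0$ and any fixed $J_0$. Define
$$x_k=1+\|H-c_k\|_*/\eta_k,\qquad y_k=\sum_{l\le k}2^{l-k}x_l\ge1.$$

**The potential.** Let $\zeta(x)=\mathbb Ee^{xG_+}$, where $G$ is standard normal. For $x\le0$, $\zeta(x)\in[\frac12,1]$. For $x\ge0$, $\zeta(x)=\frac12+e^{x^2/2}\,\mathbb P(G\le x)$. Hence
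$$\big|\log\zeta(x)-x_+^2/2\big|\le1,\qquad\mathbb E[G_+^2e^{xG_+}]/\zeta(x)\le2(1+x_+^2).\tag{4}$$
Set $U_{l,i}(u)=\log\zeta(\sqrt{\tau_l}\,(u-c_{l,i}))$ and $V_{k,i}=\sum_{l\le k}U_{l,i}$. These functions are increasing.

Let $G_0,\dots,G_k$ be independent standard normals. Let $b_i$ be the image of their joint law, weighted by $\exp(-\sum_l\sqrt{\tau_l}(G_l)_+c_{l,i})$, under the map $w=\sum_{l\le k}\sqrt{\tau_l}(G_l)_+$. Then $e^{V_{k,i}(u)}=\int e^{wu}\,b_i(dw)$. Under the resulting $\nu_a$, the column in row $i$ has law
$$\pi_{a,i}(j)\propto e^{V_{k,i}(a(i,j))}.$$
Given $(i,j)$, the variable $w$ is a sum of exponentially tilted terms. By (4), under $\nu_A$ the $l$-th term has second moment at most $2\tau_l(1+\tau_l(H_i-c_{l,i})^2)$. Minkowski's inequality gives
$$\Big(\mathbb E\int w^2d\nu_A\Big)^{1/2}\le\sum_{l\le k}\frac{\sqrt2\,d\,x_l}{\eta_l}=\frac{\sqrt2\,d\,y_k}{\eta_k}.\tag{5}$$

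**Round $k$.** Conditionally on $\mathcal G_k$, do the following.

1. Reveal $X_{1:n_k}$ and $A'$ as in Lemma C.1.
2. Draw $J'_i\sim\pi_{A',i}$ for each row, using fresh randomness, and reveal $J'$.
3. Reveal net points $q,q'$ within Euclidean distance $\eta_{k+1}\sqrt N$ of $A[J_k]$ and $A[J']$, respectively.
4. Put $c_{k+1}=\max(q,q')$ coordinatewise. In each row, let $J_{k+1}$ be the column corresponding to the larger of the two values.

This preserves (3). By (2), for any fixed $J$ the set $\{a[J]:a\in\mathcal A\}$ has Gaussian width at most $\sqrt{vN}$. By Sudakov's inequality, the nets in step 3 can be chosen with log-cardinality at most $Cv/\eta_k^2$.

The variables $A'$ and $J'$ carry no additional information about $A$. By Lemma C.1, (5) and Jensen's inequality, round $k$ therefore reveals information at most $Cvd\,y_k/\eta_k^2$. Since $y_l\le2^{k-l}y_k$ for $l\le k$, summing over rounds gives
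$$I(\sigma;\mathcal G_{k+1})\le CN\bar\varepsilon^2y_k/\eta_k^2.\tag{6}$$
Lemma C.1, (5) and data processing also give
$$\frac1N\sum_i\mathbb E\,\mathrm{KL}(\pi_{A',i}\|\pi_{A,i})\le3d\,y_k.\tag{7}$$

**Telescoping.** Define
$$\Psi_{k,i}=\log\sum_j\exp\big(V_{k,i}(A(i,j))-V_{k,i}(H_i)\big),\qquad\Psi_{-1,i}=\log m.$$
This is nonnegative and nonincreasing in $k$. So the numbers $\Delta_k=\frac1N\sum_i\mathbb E(\Psi_{k-1,i}-\Psi_{k,i})$ are nonnegative and sum to at most $dT$.

Let $F_i(j)=U_{k,i}(H_i)-U_{k,i}(A(i,j))$. Then $\log\mathbb E_{\pi_{A,i}}e^{F_i}=\Psi_{k-1,i}-\Psi_{k,i}$. By (4) and the inequality $u^2-u'^2\ge(u-u')^2$ for $u\ge u'\ge0$,
$$F_i(j)\ge\frac{\tau_k}2\big(H_i-\max\{c_{k,i},A(i,j)\}\big)_+^2-2.$$
Apply the entropy inequality with $\mu=\pi_{A',i}$ and use (7):
$$\big\|(H-\max\{c_k,A[J']\})_+\big\|_*^2\le\frac{2\eta_k^2}{d}\,(3d\,y_k+\Delta_k+2).$$
By (3) and step 3, $\|c_{k+1}-\max\{c_k,A[J']\}\|_*\le3\eta_k$ and $\|(c_{k+1}-H)_+\|_*\le\eta_k$. Thus
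$$x_{k+1}^2\le C(y_k+\Delta_k/d).$$
Let $\Sigma=\sum_{k\le T_0}x_k^2$. We have $x_0\le2$ and $\sum_ky_k\le2\sum_kx_k\le C\sqrt{T\Sigma}$. Hence $\Sigma\le C(\sqrt{T\Sigma}+T)$, which implies
$$\sum_kx_k^2\le CT,\qquad\sum_ky_k\le CT.\tag{8}$$

**Chaining.** Independence of the signs and Pinsker's inequality give $\|\mathbb E[\sigma\mid\mathcal G]\|_*^2\le2I(\sigma;\mathcal G)/N$. The increment $c_{k+1}-c_k$ is $\mathcal G_{k+1}$-measurable and has norm at most $\eta_k(x_k+x_{k+1})$. By (6),
$$\frac1N\mathbb E\langle\sigma,H\rangle\le\sum_{k<T_0}C\bar\varepsilon\sqrt{y_k}\,(x_k+x_{k+1})+\eta_{T_0}x_{T_0}.$$
Since $\eta_{T_0}<2\bar\varepsilon$, Cauchy–Schwarz and (8) bound the right side by $C\bar\varepsilon T$. ∎

### C.2 Proof of Theorem 3.1 (Excess Regret Without the Wasserstein Term)

The first inequality follows from the definition of $\hat f$. For the second, let $\varphi$ range over the differences $\ell_f-\ell_g$. These are $2L$-Lipschitz and take values in $[-1,1]$. It suffices to bound $\sup_\varphi|D_{\hat P_N}(\varphi)-D_{P_0}(\varphi)|$.

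Since $0\le D_P(\varphi)-P\varphi\le2L\rho$, symmetrization and McDiarmid's inequality give the bound with $L\rho$. It remains to prove the bound with $\varepsilon\Lambda_p$. We may assume $\varepsilon<1$, because $\Phi_P\in[0,1]$ on $\mathcal F$.

**Restricting the multiplier.** Let $\lambda_0=\varepsilon/\rho^p$. Replacing $\lambda$ by $\lambda+\lambda_0$ raises the dual objective by at most $\varepsilon$. Hence
$$|D_{\hat P_N}(\varphi)-D_{P_0}(\varphi)|\le\varepsilon+\sup_{\lambda\ge\lambda_0}|(\hat P_N-P_0)\varphi^\lambda|.$$
The envelopes take values in $[-1,1]$. By symmetrization and McDiarmid's inequality, it is enough to bound their Rademacher complexity by $C\varepsilon\Lambda_p$ on every sample $z_1,\dots,z_N$.

For $\lambda\ge\lambda_0$, a move of length $t$ improves on staying put only if $\lambda_0t^p<\min\{2,2Lt\}$. We may therefore restrict to moves of length at most
$$R=\rho\min\{(2/\varepsilon)^{1/p},\ (2L\rho/\varepsilon)^{1/(p-1)}\},$$
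omitting the second entry when $p=1$. Then $T=\log_2(2+8LR/\varepsilon)$ satisfies $1\le T\le C\Lambda_p$.

**Discretization.** Cover the compact set $\{z\in\mathcal Z:\|z-z_i\|\le R\}$ by $m\le(1+8LR/\varepsilon)^d\le2^{dT}$ nonempty compact subsets of diameter at most $\varepsilon/(2L)$. Repeat subsets if necessary so that $m$ does not depend on $i$. In the $j$-th subset choose a point $z_{ij}$ nearest to $z_i$. For each $(\varphi,\lambda)$, define
$$a(i,j)=\big(\varphi(z_{ij})-\varphi(z_i)-\min\{\lambda\|z_{ij}-z_i\|^p,2\}\big)_+ .$$
These entries lie in $[0,B]$ with $B=\min\{2,2LR\}\le2^T\varepsilon$. Replacing a point by its representative does not increase the cost and changes $\varphi$ by at most $\varepsilon$. So
$$\big|\varphi^\lambda(z_i)-\varphi(z_i)-\max_ja(i,j)\big|\le\varepsilon.\tag{9}$$

**Verifying (2).** Take $n\le N$ points $u_t\in\mathcal Z$ and $w\ne0$. Repeat $u_t$ exactly $k_t=\lceil Nw_t^2/\|w\|_2^2\rceil$ times. This gives at most $2N$ points, on which the unnormalized Rademacher complexity of the loss class is at most $2Nr$. A sum of $k$ signs has mean absolute value at least $\sqrt{k/3}$. Jensen's inequality and contraction therefore give
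$$\mathbb E\sup_f\sum_t\sigma_tw_t\ell_f(u_t)\le4\sqrt N\,r\,\|w\|_2.$$

For costs $\gamma_t\ge0$, write $\min\{\lambda\gamma_t,2\}=\int_0^2\mathbf 1\{\gamma_t>s/\lambda\}\,ds$. After sorting the $\gamma_t$, Doob's maximal inequality bounds the weighted complexity of this family by $4\|w\|_2$.

Contraction removes the positive part in $a$, leaving four loss terms and one cost term. Since $\sqrt N\,r\ge1$, (2) holds with $\sqrt v=20\sqrt N\,r$.

Lemma C.2 now applies with $\bar\varepsilon=20\varepsilon$. By (9), the envelopes have Rademacher complexity at most $2r+\varepsilon+C\varepsilon T\le C\varepsilon\Lambda_p$. ∎

### C.3 Proof of Corollary 3.1 (Sample Complexity)

Take $r=\sqrt{v/N}$. The condition on $N$ gives $\varepsilon\le c\eta/\log(e/\eta)$, with $c$ as small as we wish. Apply Theorem 3.1, using $\Lambda_p\le\log(e+\varepsilon^{-2})$. ∎

## D Proofs of Section 3.2 (Minimax Optimality)

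It suffices to obtain the two terms of Theorem 3.2 on separate problems. We first treat $\min\{L\rho,\varepsilon\Lambda/\kappa\}$.

### D.1 Construction

Fix $M=2^{8d}$ and $q=2^{12}$. The integers $T\ge1$ and $n_1\ge20$, and the number $\gamma\in(0,\frac12]$, are chosen in D.5. Set
$$n_k=n_1q^{2(k-1)},\qquad h_k=\gamma L\rho\,q^{-k},\qquad\beta_k=\tfrac12\min\{1,\sqrt{n_kd/N}\}.$$
The product $a=h_k\sqrt{n_k}$ is the same for all $k\ge1$.

**Nested bumps.** To each $u\in[M]^k$, $0\le k\le T$, assign a closed ball $B_u$ of radius $\rho q^{-k}$, with $B_\emptyset$ centered at $0$. We require the $M$ children of $B_u$ to be disjoint, to avoid its center, and to lie in the interior of the concentric ball of half its radius.

This is possible by a volume argument. If the parent has radius $R$, its concentric ball of radius $R/4$ contains $500^d>M$ points that are $R/2000$-separated. The balls of radius $R/q$ around these points are disjoint, so at most one contains the center.

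Let $b_u$ be the radial bump that equals $1$ on the half-radius ball, vanishes outside $B_u$, and is linear in the distance from the center in between.

**Codes.** Call the elements of $[n_T]$ *rows*. At each level $k\in[T]$, partition the rows into equal *blocks* in one of two ways:

- *Variant (a):* there are $n_k$ blocks, and the partitions are nested.
- *Variant (b):* all blocks are singletons. Here we require $q^{2T}\le2^d$ and $n_1\ge T$.

A level-$k$ *word* is a map $s_k:[n_T]\to[M]$ that is constant on level-$k$ blocks. The *code* $\mathcal C_k$ is a list of $2^{n_kd}$ such words, chosen in Lemma D.2. Put $\mathcal C=\prod_k\mathcal C_k$.

**The class.** Choose a site $z_0$, and a site $z_{\omega,\xi}$ for each row $\omega$ and each $\xi\in\{0,1\}^{[T]\times[M]}$. Place them so that all sites and their negatives are at least $D>2\rho$ apart. For $\|x\|\le\rho$ and $s\in\mathcal C$, define
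$$g_0(z_0+x)=h_0b_\emptyset(x),\qquad g_s(z_{\omega,\xi}+x)=\sum_{k=1}^Th_k\,\xi(k,s_k(\omega))\,b_{(s_1(\omega),\dots,s_k(\omega))}(x).$$
Extend these functions oddly, and by zero elsewhere. Let
$$\mathcal F=\mathrm{conv}\big(\{g_0\pm g_s:s\in\mathcal C\}\cup\{-g_0\}\big).$$
The scaled bumps are $2\gamma L$-Lipschitz and vary on disjoint annuli, and $\sum_{k\ge1}h_k\le h_0\le\frac12$. So Assumption 2.1 holds.

**The laws.** For any tuple of words $s$, in $\mathcal C$ or not, define $P_s$ as follows. With probability $\frac12$, take the site $z_0$. Otherwise take $z_{\omega,\xi}$, where $\omega$ is uniform and the bits of $\xi$ are independent given $\omega$. The bit $\xi(k,s_k(\omega))$ has mean $(1+\beta_k)/2$, and all other bits are fair. Finally, multiply the site by a uniform sign.

Every $g_s$ vanishes at every site, which gives the complexity bound in Remark 3.1.

### D.2 From Regret to Estimation

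Let $\mathrm{agr}(s_k,t)$ be the fraction of rows on which two words agree, and put
$$\Theta(s)=\frac18\sum_{k=1}^Th_k\Big(1+\beta_k\max_{t\in\mathcal C_k}\mathrm{agr}(s_k,t)\Big).$$

**Lemma D.1.** *There is a functional $\hat\Theta$ such that, for every bounded continuous odd $f$ and every $s$,*
$$\mathcal E_{P_s}(f)\ge\tfrac12|\hat\Theta(f)-\Theta(s)|-\rho/(D-\rho).$$

*Proof.* Let $\mathrm{osc}_z\varphi$ be the oscillation of $\varphi$ on the ball of radius $\rho$ around $z$. Define the seminorms
$$[\varphi]_0=\tfrac14\mathrm{osc}_{z_0}\varphi,\qquad[\varphi]_1=\tfrac14\mathbb E\,\mathrm{osc}_{z_{\omega,\xi}}\varphi,$$
with $(\omega,\xi)$ distributed as in the definition of $P_s$. The first seminorm does not depend on $s$.

For odd continuous $\varphi$, moving each atom to a maximizer in its own ball shows that $D_{P_s}(\varphi)\ge[\varphi]_0+[\varphi]_1$. For $\varphi\in\mathcal F-\mathcal F$, the reverse inequality holds up to $\rho/(D-\rho)$. Indeed, $|\varphi|\le1$, $\varphi$ vanishes off the open balls, and at most that much mass can reach another ball.

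Write $\Theta=\Theta(s)$ and $H=h_0/4=[g_0]_0$. Because the bumps are nested, $\max_{t\in\mathcal C}[g_t]_1=\Theta\le H$.

Recall that $\Phi_{P_s}(f)=\sup_{g\in\mathcal F}D_{P_s}(g-f)$, and let $x=[f+g_0]_0$. The comparator $-g_0$ gives $\Phi_{P_s}(f)\ge x$. Since $\max_\pm[\pm g_t-f]_1\ge[g_t]_1$, the comparators $g_0\pm g_t$ give $\Phi_{P_s}(f)\ge2H-x+\Theta$. Hence
$$\Phi_{P_s}(f)\ge H+\Theta/2+|x-H-\Theta/2|.$$
The predictor $\frac{\Theta}{2H}g_0$ lies in $\mathcal F$. Checking the generators of $\mathcal F$ shows that its worst-case regret is at most $H+\Theta/2+\rho/(D-\rho)$. Take $\hat\Theta(f)=2(x-H)$. ∎

### D.3 Choosing the Codes

**Lemma D.2.** *Let $\Gamma=\frac1{16}\sum_kh_k\beta_k$. The codes can be chosen so that:*

1. *Every estimator of $\Theta(s)$ from $N$ draws of $P_s$ has mean absolute error at least $\Gamma/5$ for some $s$.*
2. *In variant (b), any $t\le2^d$ members of $\mathcal C_k$ include one that shares its letter with another of them in at most $2n_k$ rows.*

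*Proof.* Draw all codewords independently and uniformly. Let $\Pi_1$ be the uniform prior on $\mathcal C$, and $\Pi_0$ the uniform prior on all tuples of words.

**Separation.** Level $k$ has $b\ge n_k$ blocks. A uniform word agrees with a fixed word on at least half of them with probability at most $2^bM^{-b/2}\le2^{-3n_kd}$. So for any codes, with $\Pi_0$-probability at least $1-\sum_k2^{-2n_kd}\ge0.99$, all agreements with codewords are at most $\frac12$. On this event, $\Theta$ is at least $\Gamma$ below its constant value under $\Pi_1$.

**Indistinguishability.** Condition on the signs, on which observations use $z_0$, and on the rows of the others. The law of these variables does not depend on $s$. Under either prior, the bits at different levels are then independent.

Let $p_t$ be the density of the level-$k$ bits under the word $t$, relative to fair bits. Then $\int p_t^2\le(1+\beta_k^2)^N\le e^{n_kd/4}$. The level-$k$ density under $\Pi_1$ is an average of $2^{n_kd}$ independent copies of $p_t$, whose mean is the density under $\Pi_0$. By Cauchy–Schwarz, their expected total variation distance is at most
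$$\tfrac12\big(e^{n_kd/4}\,2^{-n_kd}\big)^{1/2}\le\tfrac12e^{-n_kd/5}.$$
These bounds sum to less than $0.01$. With probability at least $0.9$ over the codes, the two mixture laws of the sample are therefore within $0.1$ in total variation.

Threshold an estimator at the midpoint of the gap. Its probabilities of erring by at least $\Gamma/2$ under the two priors sum to at least $0.89$. This gives claim 1.

**Overlaps.** Suppose that claim 2 fails for $t$ given members of $\mathcal C_k$, and expose their letters one at a time. A letter occurring $j\ge2$ times in a row accounts for $j-1\ge j/2$ repeats. So at least $tn_k$ of the $tn_T$ letters repeat an earlier letter in their row, and each does so with conditional probability at most $t/M$.

Since $n_T/n_k\le2^d$ and $t\le2^d$, the probability of failure for a given $(k,t)$ is at most
$$2^{tn_kd}\Big(\frac{e\,n_T}{n_k}\cdot\frac tM\Big)^{tn_k}\le(e\,2^{-5d})^{tn_k}\le8^{-tn_k}.$$
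The sum over $k$ and $t$ is below $0.1$. Hence some choice of codes satisfies both claims. ∎

### D.4 Complexity of the Class

Fix any $N$ points $u_1,\dots,u_N$, and write $X(\psi)=N^{-1/2}\sum_i\sigma_i\psi(u_i)$.

**Lemma D.3.** *The quantity $\mathbb E\max_{s\in\mathcal C}|X(g_s)|$ is at most $Ca\sqrt{\log(eT)}$ in variant (a), and at most $Ca$ in variant (b).*

*Proof.* Rescale so that $h_k=n_k^{-1/2}$. By oddness, we may assume that no $u_i$ lies in a ball around the negative of a site. The *mass* of a set is the fraction of the $u_i$ in it.

A level-$k$ *cell* $c$ is specified by a level-$k$ block and a string $u\in[M]^k$. It is the union of the sets $z_{\omega,\xi}+B_u$ over all $\omega$ in the block and all $\xi$. Let $p_c$ be its mass. Cells of the same level are disjoint, and the cells form a tree under inclusion, with the whole space as root.

Let $\chi_c$ be the function equal to $\xi(k,j)\,b_u(x)$ at $z_{\omega,\xi}+x\in c$, where $j$ is the last letter of $u$, and to zero outside $c$. Each $s$ *selects* one cell per block at every level, and $g_s$ is the sum of $h_k\chi_c$ over the selected cells.

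We repeatedly use that $X(\psi)$ is sub-Gaussian, with variance proxy $\|\psi\|_\infty^2$ times the mass of the support of $\psi$.

**Variant (a).** Call cells *siblings* if they have the same parent and the same block. In each sibling group, call one cell of largest mass *heavy* and the others *light*. Write $c^*$ for the heavy sibling of $c$.

Let $\psi_c$ be the sum of the terms $h_l\chi_{c'}$ over $c$ and all its descendants reached through heavy cells only. For $c$ at level $k$, this function is supported in $c$ and bounded by $2h_k$. Induction from the leaves gives
$$g_s=\psi_{\rm root}+\sum_{c\text{ selected and light}}(\psi_c-\psi_{c^*}),$$
where $\psi_{\rm root}$ is bounded by $2h_1$ and does not depend on $s$.

Say that a selected light cell has *generation* $i$ if it has exactly $i-1$ light proper ancestors. Cells of one generation have disjoint blocks. A light cell has at most half the mass of its sibling group, so by induction the groups of generation $i$ have total mass at most $2^{1-i}$. Let $\mathcal S_i$ consist of the cells of generation $i$ and their heavy siblings, and let $k(c)$ be the level of $c$. Then
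$$\sum_{c\in\mathcal S_i}1/n_{k(c)}\le2,\qquad\sum_{c\in\mathcal S_i}p_c\le2^{1-i}.$$

The variable $Y_c=X(\psi_c)/2$ has variance proxy $V_c=p_c/n_{k(c)}$. Put $y=\sqrt{i+\log T}$ and $\theta_c=y(2^{i/2}p_c+2^{-i/2}/n_{k(c)})$. Then $\sum_{\mathcal S_i}\theta_c\le4y2^{-i/2}$ and $\theta_c^2\ge4y^2V_c$. Integrating the sub-Gaussian tail gives
$$\mathbb E(|Y_c|-\theta_c)_+\le2(V_c/\theta_c)\,e^{-2y^2}\le2^{1+i/2}p_c\,e^{-2y^2}.$$
The masses of all non-root cells sum to at most $T$. Therefore
$$\mathbb E\max_s\sum_{c\in\mathcal S_i}|Y_c|\le4\sqrt{i+\log T}\;2^{-i/2}+2^{1+i/2}e^{-2i}.$$
Summing over $i\ge1$ proves the claim.

**Variant (b): trimming.** For a prefix $s|k=(s_1,\dots,s_k)$, we define a set $E(s|k)$ consisting of its selected level-$k$ cells, with some rows deleted. Start with the whole space.

Given $E(s|k-1)$, consider for each word in $\mathcal C_k$ the union of the level-$k$ cells that it selects inside $E(s|k-1)$. Call the word *large* if this union keeps mass above $2^{-d}$ after the deletion of any set of at most $2n_k$ rows.

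By repeated use of Lemma D.2(2), any collection of at most $2^d$ of these unions becomes disjoint after deleting at most $2n_k$ rows from each. Hence fewer than $2^d$ words are large. Trim their unions in this way to make them disjoint. Trim each remaining union to mass at most $2^{-d}$, again deleting at most $2n_k$ rows.

The sets $E(s|k)$ decrease in $k$, and at most $3n_k$ rows have been deleted by level $k$. At each level, the sets of mass above $2^{-d}$ are pairwise disjoint, by induction on $k$.

**Variant (b): retained cells.** Consider the level-$k$ term of $g_s$ restricted to $E(s|k)$. Over the disjoint sets, the expected maximum of $|X|$ is at most $h_k$, by summing second moments. There are at most $2^{2n_kd}$ other prefixes, each with variance proxy at most $h_k^22^{-d}$. They contribute at most $C\sqrt{d2^{-d}}$. Since $T\le d$, the sum over levels is at most $C$.

**Variant (b): deleted cells.** Let $k^*$ be the first level at which $E(s|k)$ has mass at most $T^{-4}$, or $T+1$ if there is none. Note that $T^{-4}\ge2^{-d}$. Split the selected cells in deleted rows into three parts.

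*(i) Levels below $k^*$.* This part is bounded by $2h_1$ and is determined by $s|(k^*-1)$. By disjointness, there are at most $T^5+1$ such prefixes. The contribution is at most $Ch_1\sqrt{\log(eT)}\le C$, since $n_1\ge T$.

*(ii) Levels $l\ge k^*$, in rows deleted by level $k^*$.* This part contributes at most $\max_kZ_k$, where
$$Z_k=\sum_{l\ge k}h_l\max_{\mathcal S}\sum_{c\in\mathcal S}|X(\chi_c)|$$
and $\mathcal S$ ranges over sets of at most $3n_k$ level-$l$ cells. Cauchy–Schwarz gives $\mathbb EZ_k\le\sum_{l\ge k}h_l\sqrt{3n_k}\le4$. Changing one sign changes $Z_k$ by at most $4h_k/\sqrt N$, so $\mathrm{Var}\,Z_k\le4h_k^2$. Thus $\mathbb E\max_kZ_k\le4+\sum_k2h_k\le C$.

*(iii) Rows deleted after level $k^*$.* At level $l$, these give at most $3n_l$ cells inside $E(s|k^*)$, of total mass at most $T^{-4}$. Split them according to whether $|X(\chi_c)|\le T\sqrt{p_c}$. By Cauchy–Schwarz, the sum of $|X(\chi_c)|$ over them is at most
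$$\frac{\sqrt{3n_l}}T+\sqrt{3n_l}\,\Big(\sum_{c\text{ of level }l}X(\chi_c)^2\,\mathbf 1\{|X(\chi_c)|>T\sqrt{p_c}\}\Big)^{1/2}.$$
This bound does not depend on $s$. Since $\mathbb EX(\chi_c)^4\le3p_c^2$, its mean is at most $C\sqrt{n_l}/T$. Multiplying by $h_l$ and summing over $l$ gives at most $C$. ∎

### D.5 Proof of Theorem 3.2 (Lower Bound for All Estimators)

**Parameters.** Let $n_*=\lceil20Nr^2/(L\rho)^2\rceil\ge20$, so that $20\le(n_*d/N)(L\rho/\varepsilon)^2\le21$. Let $c_0$ be a small universal constant.

- If $d\ge\Lambda\ge25$, use variant (b) with $T=\lfloor\Lambda/25\rfloor$, $n_1=Tn_*$ and $\gamma=c_0/\sqrt T$. Then $q^{2T}\le2^d$. Also $Tq^{2T}\le e^\Lambda\le(L\rho/\varepsilon)^2/21$, so $n_Td\le N$. Here $a\asymp c_0\sqrt N\,r$.
- Otherwise, use variant (a) with $n_1=n_*$. Let $T$ be the largest $k$ with $n_kd\le N$, or $T=1$ if there is none, and put $\gamma=c_0/\sqrt{\log(eT)}$. Then $T\asymp\Lambda$ and $a\asymp\gamma\sqrt N\,r$.

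Convex hulls do not change Rademacher complexity. In both cases, Lemma D.3 gives $\bar{\mathcal R}_N\le h_0/\sqrt N+Cc_0r\le r$ once $c_0$ is small. So Assumption 2.2 holds.

**The main term.** If $n_Td\le N$, then $h_k\beta_k=\frac a2\sqrt{d/N}$ for every $k$, and so $\Gamma\ge c\,\varepsilon\Lambda/\kappa$. Otherwise $T=1$ and $\beta_1=\frac12$, and so $\Gamma\ge cL\rho$. Choose $D$ with $\rho/(D-\rho)\le\Gamma/20$. By Lemmas D.1 and D.2, every estimator has expected excess regret at least $\Gamma/20$ under some $P_s$.

**The term $r$.** This is Assouad's classical argument. Take $n=\lceil Nr^2\rceil\le N$ distant sites $z_i$. Take odd $L$-Lipschitz functions $\chi_i$ into $[-1,1]$, with disjoint supports, such that $\chi_i=1$ within distance $D>\rho$ of $z_i$. The class $\{\sum_i\theta_i\chi_i:|\theta_i|\le\frac12\}$ has $\bar{\mathcal R}_N\le\frac12\sqrt{n/N}\le r$.

For $\tau\in\{\pm1\}^n$, let $P_\tau(\pm z_i)=(1\pm\beta\tau_i)/(2n)$ with $\beta=\frac14\sqrt{n/N}$. The predictor with $\theta=\tau/2$ has worst-case regret at most $2\rho/D$, while every admissible $f$ satisfies
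$$\Phi_{P_\tau}(f)\ge\mathrm{Regret}_{P_\tau}(f)=\frac\beta n\sum_i\big(\tfrac12-\tau_if(z_i)\big).$$
Two sample laws that differ in one $\tau_i$ have KL divergence at most $3N\beta^2/n=3/16$, and hence total variation distance at most $\frac12$. For uniform $\tau$, it follows that $\mathbb E\,\tau_i\tilde f(z_i)\le\frac14$. The expected excess regret is at least $\beta/4-2\rho/D$, which is at least $r/32$ for large $D$. ∎

### D.6 Proof of Corollary 3.2 (Minimax Rate)

Integrate the tail bound of Theorem 3.1, using $N^{-1/2}\le r$. For $p>1$, we have $\Lambda_p\le\frac p{p-1}\Lambda$. If $L\rho\ge\sqrt\varepsilon$, then $L\rho/\varepsilon^2\le(L\rho/\varepsilon)^3$, so $\Lambda_p\le3\Lambda$ for every $p\ge1$. If $L\rho\le\varepsilon$, the minima in both theorems equal $L\rho$.

Finally, $\Lambda\le\log(e+\sqrt N)$. So in Theorem 3.2, $\kappa=1$ when $d\ge\log(e+\sqrt N)$, and $\kappa=O(\sqrt{\log\log(e^2N)})$ in all cases. ∎
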